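\documentclass[11pt,reqno]{amsart}
\usepackage[a4paper,left=3cm,right=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{alg}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Dating the first relevant deviation]{How accurately can the first relevant deviation of a gradually varying mean be dated? Optimal rates and a phase transition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
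In the model $X_i=\mu(i/n)+\eps_i$, B\"ucher, Dette and Heinrichs estimate the first time $t^*$ at which $\mu$ deviates from a benchmark $g(\mu)$ by a given amount. We determine how far their result can be improved when $\mu$ has known H\"older smoothness $\beta>1$ and $t^*$ is an interior point. Our upper bounds allow for weakly dependent errors, except in the last regime below, and our lower bounds are proved for Gaussian errors.

If the threshold is approached like a power of unknown order $\kappa$, one estimator attains the rate $n^{-(\beta-\kappa+1)/(2\beta+1)}$ for $\kappa<\beta$ and $n^{-1/(2\kappa+1)}$ for $\kappa\ge\beta$. No faster rate holds for every fixed $\mu$. If the threshold is touched in a concave way, but not necessarily like a power, the optimal rate in terms of the shape of the approach contains an unavoidable iterated logarithm. Finally, suppose that $\kappa>\beta$ is known, that $g(\mu)=\mu(0)$, and that the distance to the threshold at time $t^*-x$ lies between $c_1x^\kappa$ and $c_2x^\kappa$, where $c_1<c_2$. The minimax rate then jumps from $n^{-1/(2\kappa+1)}$ to $n^{-\beta/(\kappa(2\beta+1))}$ exactly at $c_2/c_1=2^{\kappa-1}$. It acquires a logarithmic factor only when $c_2=\infty$.
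\end{abstract}

\maketitle

\section{Introduction}\label{sec1}

Change point analysis asks whether a time series has changed and, if so, when; see Aue and Horv\'ath (2013) for a review. For means that drift rather than jump, such as those of temperature records, small changes are always present, and only those exceeding a tolerance $\Delta>0$ are of interest (Dette and Wu, 2019). B\"ucher, Dette and Heinrichs (2021) develop this point of view in the model
\begin{equation}\label{model}
X_i=\mu(i/n)+\eps_i,\qquad i=1,\dots,n .
\end{equation}
They compare $\mu$ with a benchmark $g(\mu)$, such as the initial value or a historical mean, and test whether $d=\mu-g(\mu)$ stays in $[-\Delta,\Delta]$. They also estimate the time of the first relevant deviation,
\begin{equation}\label{tstar}
t^*=\inf\{t\in[x_0,1]:|d(t)|\ge\Delta\},\qquad \inf\emptyset=\infty .
\end{equation}

The difficulty of the second problem depends on the function
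\[
e(x)=\Delta-|d(t^*-x)|,\qquad 0\le x\le t^*-x_0,
\]
which we call the \emph{flank}. Theorem 5.1 of B\"ucher et al.\ (2021)\footnote{Numbers refer to the arXiv version of February 2020.} assumes that $\mu''$ is Lipschitz continuous, that $|d|$ is concave near its maximal points, and that
\begin{equation}\label{contact}
e(x)=c\,x^\kappa\{1+o(1)\}\quad\text{as }x\downarrow0,\qquad\text{for some } c,\kappa>0 .
\end{equation}
Their estimator is the first time at which a kernel estimate of $|d|$ comes close to $\Delta$. With bandwidth $h$, its error is bounded by a quantity of order at least $\{|\log h|/(nh)\}^{1/(2\kappa)}\vee h$, and the underlying limit theory requires $nh^7|\log h|\to0$.

The closest later result that we know of is Theorem 3.1 of Bastian and Dette (2025). For a piecewise Lipschitz mean and the historical benchmark, their multiscale estimator reaches $n^{-1/(2\kappa+1)}$ up to a power of $\log n$, if it is tuned with knowledge of $\kappa$. A related problem is to find the point at which a function ceases to be constant (Mallik et al., 2011; Vogt and Dette, 2015; Hu\v skov\'a, Neumeyer and Selk, 2026). There, the function is flat on one side of the change. Condition \eqref{contact} says nothing about the other side of $t^*$, where $|d|$ may rise, stay constant, fall or oscillate.

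In this paper we give matching upper and lower bounds in three settings. First, we find the best rate that can hold for every fixed $\mu$ satisfying \eqref{contact}, and attain it without knowing $\kappa$. Table \ref{tab} compares the results for a Lipschitz continuous second derivative. For known $\kappa\in\{1,2\}$, our exponents are the familiar ones for estimating a zero or a peak (cf.\ M\"uller, 1985). For $\kappa\ge3$ we use a new estimator, which locates $t^*$ by the approximate scale invariance of the flank. It needs only a rough estimate of the benchmark.

\begin{table}[ht]
\begin{tabular}{lcccc}\toprule
&$\kappa=1$&$\kappa=2$&$\kappa=3$&$\kappa>3$\\\midrule
B\"ucher et al.\ (2021)&$n^{-1/3}$&$n^{-1/5}$&$n^{-1/7}$&$n^{-3/(7\kappa)}$\\
Bastian and Dette (2025)&$n^{-1/3}$&$n^{-1/5}$&$n^{-1/7}$&$n^{-1/(2\kappa+1)}$\\
Theorems \ref{thm:up} and \ref{thm:low}&$n^{-3/7}$&$n^{-2/7}$&$n^{-1/7}$&$n^{-1/(2\kappa+1)}$\\\bottomrule
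\end{tabular}\smallskip
\caption{\it Rates for $t^*$. The first two rows assume the best tuning for each $\kappa$ and omit logarithmic factors. The last row has no such factors.}\label{tab}
\end{table}

Second, we drop \eqref{contact} and keep only the concavity assumption, in the boundary case $\max|d|=\Delta$. The natural candidate for the rate is the solution $\delta$ of $n\delta e(\delta)^2=1$. We show that the right-hand side has to be replaced by $\log\log n$, and that this suffices.

Third, we ask which rates hold uniformly when $c_1x^\kappa\le e(x)\le c_2x^\kappa$. For $\kappa>3$ and $g(\mu)=\mu(0)$, the \emph{exponent} of the minimax rate depends on the constants. It is the one in the last row of Table \ref{tab} if $1<c_2/c_1<2^{\kappa-1}$, and the one in the first row if $c_2/c_1\ge2^{\kappa-1}$. The reason is that, from this ratio on, one function can look like an admissible flank from two different points. Only the benchmark can then decide between them.

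Section \ref{sec2} contains the assumptions and a pilot estimator. The three settings are treated in Sections \ref{sec3}--\ref{sec5}, for arbitrary smoothness $\beta>1$, and all proofs are given in the appendix. Our results are asymptotic, and we have not studied finite samples. Limits refer to $n\to\infty$ unless stated otherwise, and $C$ denotes a constant that may change from line to line.

\section{The estimation problem and basic assumptions}\label{sec2}

Fix $\Delta>0$, $x_0\in[0,1)$ and $\beta>1$, and put $m=\lceil\beta\rceil-1$. Let $C^\beta$ be the set of functions on $[0,1]$ for which
\[
\|\mu\|_\beta=\sum_{j=0}^m\|\mu^{(j)}\|_\infty+\sup_{s\ne t}\frac{|\mu^{(m)}(s)-\mu^{(m)}(t)|}{|s-t|^{\beta-m}}
\]
is finite. We always assume that $\mu\in C^\beta$ and that $\beta$ is known. The setting of B\"ucher et al.\ (2021) is $\beta=3$.

\begin{assumption}\label{ass:err}
The errors, which may form a triangular array, are centered. There is a constant $C_\eps$ such that $\E\max_{1\le j\le l}(\eps_{k+1}+\dots+\eps_{k+j})^2\le C_\eps l$ whenever $k\ge 0$ and $k+l\le n$.
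\end{assumption}

\begin{assumption}\label{ass:g}
There is an estimator $\hat g$ with $\hat g-g(\mu)=\Oc_\pr(b_n)$, where $b_n\le n^{-\beta/(2\beta+1)}$.
\end{assumption}

\begin{remark}\label{rem:ass}
(i) Assumption \ref{ass:err} holds if the $L^2$ physical dependence measures are summable, by a martingale decomposition and Doob's inequality (Wu, 2007). It therefore covers the stationary and the locally stationary errors of B\"ucher et al.\ (2021).

(ii) We call the benchmarks
\[
\text{(I)}\ \ g(\mu)=\mu(0),\qquad
\text{(H)}\ \ g(\mu)=\frac1{x_0}\int_0^{x_0}\mu(t)\,dt\ \ (x_0>0),\qquad
\text{(K)}\ \ g(\mu)=0
\]
\emph{standard}, where (K) represents a known target value. They satisfy Assumption \ref{ass:g} uniformly over $\|\mu\|_\beta\le L$, with $b_n=n^{-\beta/(2\beta+1)}$ for (I) and $b_n=n^{-1/2}$ otherwise; see Section \ref{app1}. The overall mean $\int_0^1\mu$ satisfies it as well.
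\end{remark}

The next condition is the concavity assumption of B\"ucher et al.\ (2021). We write $d_\infty=\max_{[x_0,1]}|d|$.

\begin{assumption}\label{ass:conc}
The function $d$ is concave near each point of $[x_0,1]$ at which $d=d_\infty$, and convex near each point at which $d=-d_\infty$.
\end{assumption}

By the \emph{Gaussian model} we mean \eqref{model} with a standard benchmark and independent $N(0,\sigma^2)$ errors, where $\sigma>0$ is known. All lower bounds are proved in this model.

Our estimators start from a crude version of the estimator of B\"ucher et al.\ (2021). Let $\bar X(t)=X_{\lceil nt\rceil}$, and let
\[
M(a,b)=\frac1{b-a}\int_a^b\bar X(t)\,dt
\]
be the local mean of the data. Put $\tilde d(t)=M(t',t'+n^{-1/4})-\hat g$, where $t'=t\wedge(1-n^{-1/4})$. With $\tau_n=n^{-1/5}$ and $w_n=1/\log n$, define
\begin{equation}\label{pilot}
\tilde t=\inf\{t\in[x_0,1]:|\tilde d(t)|\ge\Delta-\tau_n\},\qquad
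\hat s=\operatorname{sign}\tilde d(\tilde t),\qquad
T_n=[\tilde t,\tilde t+w_n].
\end{equation}
Each estimator below is set equal to $\tilde t$ if $\tilde t=\infty$, or if it is otherwise undefined.

We also fix a $C^\infty$ kernel $K$ with support in $[-1,1]$, integral one and vanishing moments of orders $1,\dots,m$. We write $K_h=h^{-1}K(\cdot/h)$ and $\hat\mu_h(t)=\int K_h(t-u)\bar X(u)\,du$ for $t\in[h,1-h]$.

\section{The optimal rate for an unknown order of contact}\label{sec3}

Let $t^*\in(x_0,1)$. By Taylor's formula, \eqref{contact} can hold in only two ways. Either $\kappa\in\{1,\dots,m\}$ is the order of the first non-vanishing derivative of $\mu$ at $t^*$, or $\kappa$ is a real number in $[\beta,\infty)$. Define
\[
r_n(\kappa)=\begin{cases}n^{-(\beta-\kappa+1)/(2\beta+1)},&\kappa\in\{1,\dots,m\},\\ n^{-1/(2\kappa+1)},&\kappa\ge\beta.\end{cases}
\]
In the first case, $t^*$ is a simple zero of $\Delta-|d|$ or of a derivative of $\mu$. For the second case we use the ratio
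\[
Q(t,x)=\frac{M(t-2x,t-x)-M(t-3x,t-2x)}{M(t-3x,t-2x)-M(t-4x,t-3x)} .
\]
As in the tail index estimator of Pickands (1975), a ratio of increments removes the unknown level and the factor $c$. Its population version is described by
\[
q_\kappa(v)=\frac{a_\kappa(v)}{a_\kappa(v+1)},\qquad a_\kappa(v)=\int_v^{v+1}\{(y+1)^\kappa-y^\kappa\}\,dy,\qquad v\ge0 .
\]
At every small scale $x$ above the noise level, $Q(t^*,x)$ is close to $q_\kappa(1)$. A wrong point $t$ is exposed at the scale $x=|t-t^*|$, where $Q(t,x)$ is close to $q_\kappa(0)$ or $q_\kappa(2)$. The ratio omits the window next to $t$, so neither statement involves the behaviour of $\mu$ after $t^*$.

\begin{alg}\label{alg}~
\begin{enumerate}
\item Compute $\hat\kappa=\log\{\Delta-|\tilde d(\tilde t-w_n)|\}/\log w_n$.
\item If $\hat\kappa<(m+\beta)/2$, let $k\in\{1,\dots,m\}$ be nearest to $\hat\kappa$ and put $h=n^{-1/(2\beta+1)}$. Let $\hat t\in T_n$ minimize $\big|\Delta-|\hat\mu_h-\hat g|\big|$ if $k=1$, and $|\hat\mu_h^{(k-1)}|$ if $k\ge2$.
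\item Otherwise, call $(t,x)$ \emph{admissible} if $Q(t,x)$ is defined and
\[
q_{\hat\kappa}(0)+q_{\hat\kappa}(1)<2Q(t,x)<q_{\hat\kappa}(1)+q_{\hat\kappa}(2).
\]
Let $Z(t)$ be the largest $x\in n^{-1}\Z\cap(0,2w_n]$ for which $(t,x)$ is not admissible, and $Z(t)=0$ if there is none. Let $\hat t$ minimize $Z$ over $T_n\cap n^{-1}\Z$.
\end{enumerate}
\end{alg}

\begin{theorem}\label{thm:up}
Let Assumptions \ref{ass:err} and \ref{ass:g} hold. If $t^*\in(x_0,1)$ and \eqref{contact} is satisfied, then
\[
\hat t=t^*+\Oc_\pr\big(r_n(\kappa)\big).
\]
If $t^*=\infty$, then $\pr(\hat t=\infty)\to1$.
\end{theorem}

Neither concavity nor an estimate of the long-run variance is needed. Like Theorem 5.1 of B\"ucher et al.\ (2021), this is a statement about a fixed mean function. A minimax bound would not prove it optimal, since the least favourable function could depend on $n$. We therefore give an individual lower bound in the sense of Antos, Gy\"orfi and Kohler (2000).

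\begin{theorem}\label{thm:low}
Consider the Gaussian model and let $\kappa\in\{1,\dots,m\}\cup[\beta,\infty)$. For every sequence of estimators $\hat t_n$ and every positive sequence $\xi_n\to0$, there is a function $\mu\in C^\beta$ that satisfies $t^*\in(x_0,1)$, \eqref{contact} and Assumption \ref{ass:conc}, and for which
\[
\limsup_{n\to\infty}\pr_\mu\big(|\hat t_n-t^*|>\xi_n r_n(\kappa)\big)\ge1/2 .
\]
\end{theorem}

Applying the theorem to $\xi_n^{1/2}$ shows that no estimator has error $\Oc_\pr(\xi_nr_n(\kappa))$ for all such $\mu$, even if $\kappa$ is known.

\section{Concave flanks without a power law}\label{sec4}

Suppose now that $d_\infty=\Delta$, so that $t^*$ is the first extremal point of $d$. Under Assumption \ref{ass:conc} the flank is convex near zero, but it may be infinitely flat, or have different orders at different scales. We measure it by
\[
\delta_n(\lambda)=\inf\{x>0:n\,x\,e(x)^2\ge\lambda\}.
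\]
Under \eqref{contact}, $\delta_n(1)$ is of order $n^{-1/(2\kappa+1)}$, which is attainable by Theorem \ref{thm:up}. For general flanks we need one more condition on the errors.

\begin{assumption}\label{ass:sip}
There are $\sigma>0$ and, on a suitable probability space, independent standard normal variables $V_i$ such that $\max_{j\le n}|\sum_{i\le j}(\eps_i-\sigma V_i)|=o_\pr(n^{1/3})$. Moreover, $\hat\sigma$ is a consistent estimator of $\sigma$.
\end{assumption}

Both requirements are met in the stationary setting of B\"ucher et al.\ (2021); see their Section 3 and Appendix A.1.

Put $\ell_n=\log\log n$, and let $\bar t$ be the largest $t\le1$ such that $|\tilde d|\ge\Delta-3\tau_n$ on $[\tilde t,t]$. Call $t\in[\tilde t,\bar t]$ \emph{rising} if there is an $x\ge n^{-1/3}$ with $t+2x\le\bar t$ and
\begin{equation}\label{rising}
\hat s\,\{M(t+x,t+2x)-M(t,t+x)\}>8\hat\sigma\sqrt{\ell_n/(nx)} .
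\end{equation}
Let $\check t$ be the infimum of the points of $[\tilde t,\bar t]$ that are not rising.

\begin{theorem}\label{thm:loglog}
Let $\mathcal C$ be the set of all $\mu\in C^\beta$ that satisfy $d_\infty=\Delta$, $t^*\in(x_0,1)$ and Assumption \ref{ass:conc}.
\begin{enumerate}
\item Under Assumptions \ref{ass:err}, \ref{ass:g} and \ref{ass:sip}, there is a constant $C$, depending only on $\sigma$, such that for every $\mu\in\mathcal C$
\[
\pr\big(t^*-C\delta_n(\log\log n)\le\check t\le t^*\big)\to1 .
\]
\item In the Gaussian model, let $1\le\lambda_n=o(\log\log n)$. For every sequence of estimators $\hat t_n$ there is a $\mu\in\mathcal C$ for which $\hat t_n-t^*$ is not $\Oc_\pr(\delta_n(\lambda_n))$.
\end{enumerate}
\end{theorem}

\begin{remark}
For the unique minimizer of a convex function, Cai, Chen and Zhu (2024) attain a local modulus of continuity without any logarithmic loss. Their modulus measures the width of the whole near-extremal set, whereas $\delta_n$ depends on one flank only and tends to zero even if $t^*$ starts a plateau. The iterated logarithm is the cost of searching that plateau over many scales for a remaining slope. The same mechanism appears in adaptive testing (Spokoiny, 1996) and for isotonic step functions (Gao, Han and Zhang, 2020).
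\end{remark}

\section{Uniform rates and a phase transition}\label{sec5}

Fix $\kappa>\beta$, $0<c_1<c_2\le\infty$ and $\gamma,L>0$. Let $\Mc$ be the set of all $\mu$ with $\|\mu\|_\beta\le L$, $t^*\in[x_0+\gamma,1-\gamma]$ and
\begin{equation}\label{class}
c_1x^\kappa\le e(x)\le c_2x^\kappa\quad(0<x\le\gamma),\qquad e(x)\ge c_1\gamma^\kappa\quad(\gamma\le x\le t^*-x_0).
\end{equation}
We call $v_n$ the \emph{minimax rate} on $\Mc$ if two conditions hold. Some estimator, which may depend on the parameters of $\Mc$, has error $\Oc_\pr(v_n)$ uniformly on $\Mc$. And for some $\theta>0$,
\[
\liminf_{n\to\infty}\ \inf_{\hat t_n}\ \sup_{\mu\in\Mc}\pr_\mu(|\hat t_n-t^*|\ge\theta v_n)>0 .
\]

\begin{theorem}\label{thm:phase}
Consider the Gaussian model with $\kappa>\beta$. Let $\gamma$ be sufficiently small and, given $\gamma$, let $L$ be sufficiently large. The minimax rate on $\Mc$ depends on $R=c_2/c_1$ as follows:
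\[
\begin{array}{lcc}\toprule
&\text{benchmark {\rm(I)}}&\text{benchmarks {\rm(H)}, {\rm(K)}}\\\midrule
1<R<2^{\kappa-1}&n^{-1/(2\kappa+1)}&n^{-1/(2\kappa+1)}\\[2pt]
2^{\kappa-1}\le R<\infty&n^{-\beta/(\kappa(2\beta+1))}&n^{-1/(2\kappa+1)}\\[2pt]
R=\infty&(n^{-1}\log n)^{\beta/(\kappa(2\beta+1))}&(n^{-1}\log n)^{\beta/(\kappa(2\beta+1))}\\\bottomrule
\end{array}
\]
For $R<\infty$, the upper bounds hold for all errors that satisfy Assumption \ref{ass:err}.
\end{theorem}

For $R=\infty$ the rate is attained by thresholding a kernel estimate, as in B\"ucher et al.\ (2021). Their approach therefore cannot be improved in rate if only a lower envelope for the flank is given.

For $R<\infty$ we use the following estimator. Put $\delta=n^{-1/(2\kappa+1)}$. Fix $\eta\in(0,1/3]$ so small that $c_2(3\eta)^\kappa\le c_1/2$ and, if $R<2^{\kappa-1}$, that $R(1+3\eta)^\kappa<2^{\kappa-1}$. A pair $(t,z)\in T_n\times\R$ is a candidate for $(t^*,\mu(t^*))$. Call it \emph{$A$-feasible} if $|z-\hat g-\hat s\Delta|\le Ab_n$ and
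\begin{equation}\label{feasible}
c_1a^\kappa-A\delta^\kappa\le\hat s\,\{z-M(t-b,t-a)\}\le c_2b^\kappa+A\delta^\kappa
\end{equation}
for all $0\le a<b\le\gamma/2$ with $b-a\ge\eta(b\vee\delta)$. Take the smallest $A\in\N$ for which a feasible pair exists. The estimator is the smallest $t$ that occurs in such a pair.

\appendix
\section{Proofs}

\subsection{Preliminaries}\label{app1}

Let $S(t)=\int_0^t\{\bar X(u)-\mu(u)\}\,du$. We avoid logarithmic factors by controlling the increments of $S$ from one fixed point only.

\begin{lemma}\label{lem:W}
Let Assumption \ref{ass:err} hold. For $t\in[0,1]$ and $\delta\in[1/n,1]$, the variable
\[
W(t,\delta)=\sup_{u\in[0,1]}\frac{|S(u)-S(t)|}{\delta+|u-t|}
\]
satisfies $\E W(t,\delta)^2\le C/(n\delta)$, where $C$ depends only on $C_\eps$ and $\|\mu'\|_\infty$.
\end{lemma}

\begin{proof}
We have $|\mu(\lceil nu\rceil/n)-\mu(u)|\le\|\mu'\|_\infty/n$. Hence $S_j=\sup_{|u-t|\le2^j\delta}|S(u)-S(t)|$ satisfies $\E S_j^2\le C2^j\delta/n$ for $j\ge0$. The assertion follows from $W(t,\delta)^2\le\sum_{j\ge0}(2^{j-1}\delta)^{-2}S_j^2$.
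\end{proof}

If $y\ge\delta$ and $[a,b]\subset[t-y,t+y]\cap[0,1]$, then
\begin{equation}\label{avg}
\Big|M(a,b)-\frac1{b-a}\int_a^b\mu\Big|\le\frac{4y}{b-a}\,W(t,\delta).
\end{equation}
For $j\le m$ and any $t'\in[0,1]$, integration by parts and Taylor's formula give
\begin{equation}\label{kern}
\hat\mu_h^{(j)}(t)-\mu^{(j)}(t)=\int K_h^{(j+1)}(t-u)\{S(u)-S(t')\}\,du+\Oc(\|\mu\|_\beta h^{\beta-j}).
\end{equation}
Remark \ref{rem:ass}(ii) follows from these bounds. For (H) take $\hat g=M(0,x_0)$, and for the overall mean take $M(0,1)$. For (I) take $\hat\mu_h(0)$ with $h=n^{-1/(2\beta+1)}$ and a kernel supported in $[-1,0]$.

The lemma with $\delta=1$ yields $\|S\|_\infty=\Oc_\pr(n^{-1/2})$, and so $\|\tilde d-d\|_\infty=\Oc_\pr(n^{-1/4})$. Thus $\|\tilde d-d\|_\infty\le\tau_n/2$ with probability tending to one. If $t^*=\infty$, then $\tilde t=\infty$ on this event for large $n$. If $t^*\in(x_0,1)$, then on this event
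\begin{equation}\label{loc}
\tilde t\le t^*\qquad\text{and}\qquad e(t^*-\tilde t)\le3\tau_n/2 .
\end{equation}
Since $e$ is continuous and positive on $(0,t^*-x_0]$, it follows that $\tilde t\to t^*$ and that eventually $\hat s=\operatorname{sign}d(t^*)$. Under \eqref{contact}, and also uniformly on $\Mc$, we get $t^*-\tilde t=\Oc(\tau_n^{1/\kappa})$ and hence $t^*\in T_n$. In the proofs of the upper bounds we work on this event. By symmetry we assume that $d(t^*)=\Delta$ and $\hat s=1$.

The lower bounds rest on standard facts (cf.\ Tsybakov, 2009, Chapter 2). In the Gaussian model, put $\langle f,f'\rangle_n=\sigma^{-2}\sum_if(i/n)f'(i/n)$. The total variation distance $\mathrm{TV}$ between $\pr_\mu$ and $J^{-1}\sum_{j\le J}\pr_{\mu_j}$ satisfies
\begin{equation}\label{chi}
\mathrm{TV}^2\le\chi^2=J^{-2}\sum_{i,j\le J}\exp\langle\mu_i-\mu,\mu_j-\mu\rangle_n-1 .
\end{equation}
Suppose that $|t^*(\mu_j)-t^*(\mu)|\ge D$ for all $j$. Then, for any estimator, the probability of an error of at least $D/2$ under $\mu$ and the average of these probabilities under the $\mu_j$ add up to at least $1-\mathrm{TV}$.

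Throughout, $\psi:\R\to[0,1]$ is a $C^\infty$ function with support in $(-1,1)$ that equals one on $[-1/2,1/2]$. We also use that $\|f((\cdot-t)/h)\|_\beta=\Oc(h^{-\beta})$ for $h\le1$ and any fixed compactly supported $f$ of smoothness $\beta$.

\subsection{Proofs for Section \ref{sec3}}

\begin{proof}[Proof of Theorem \ref{thm:up}]
The case $t^*=\infty$ was treated above. Otherwise, $t^*-\tilde t$ and $\|\tilde d-d\|_\infty$ are polynomially small. Therefore $\Delta-|\tilde d(\tilde t-w_n)|=cw_n^\kappa\{1+o_\pr(1)\}$, and $\hat\kappa\to\kappa$ in probability. With probability tending to one, the algorithm uses step (2) with $k=\kappa$ if $\kappa\le m$, and step (3) if $\kappa\ge\beta$.

\emph{The case $\kappa\le m$.} Let $f=\Delta-|d|$ if $\kappa=1$, and $f=\mu^{(\kappa-1)}$ otherwise. Let $\hat f$ be the corresponding estimate in step (2). Since $f(t^*)=0\ne f'(t^*)$, there is a $c'>0$ with $|f(t)|\ge c'|t-t^*|$ on $T_n$. Now use \eqref{kern} with $t'=t^*$, the bound $W(t^*,h)=\Oc_\pr(h^\beta)$ and Assumption \ref{ass:g}. They give
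\[
|\hat f(t)-f(t)|\le U_n(1+|t-t^*|/h)\quad\text{on }T_n,\qquad U_n=\Oc_\pr(h^{\beta-\kappa+1})=\Oc_\pr(r_n(\kappa)).
\]
From $|\hat f(\hat t)|\le|\hat f(t^*)|\le U_n$ we obtain $c'|\hat t-t^*|\le U_n(2+|\hat t-t^*|/h)$. As $\kappa<\beta$, we have $U_n/h=o_\pr(1)$, and the assertion follows.

\emph{The case $\kappa\ge\beta$.} We first show that $q_\kappa(0)<q_\kappa(1)<q_\kappa(2)$. For $\varphi(y)=(y+1)^\kappa-y^\kappa$ and $y>0$,
\[
\frac{\varphi'(y)}{\varphi(y)}=(\kappa-1)\frac{\int_y^{y+1}u^{\kappa-2}\,du}{\int_y^{y+1}u^{\kappa-1}\,du}\in\Big(\frac{\kappa-1}{y+1},\frac{\kappa-1}{y}\Big).
\]
Hence $\varphi(y)/\varphi(y+1)$ is strictly increasing. The number $q_\kappa(v)$ is a weighted mean of this ratio over $[v,v+1]$, which proves the inequalities. Let $\Gamma>0$ be the smaller of the two gaps.

Put $\delta=r_n(\kappa)$, so that $W(t^*,\delta)=\Oc_\pr(\delta^\kappa)$. Let $t=t^*+ux$ with $|u|\le1$ and $x\in[\delta,2w_n]$. The three windows in $Q(t,x)$ lie in $[t^*-5x,t^*]$. By \eqref{contact} and \eqref{avg}, the numerator and the denominator of $Q(t,x)$ equal
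\[
cx^\kappa\{a_\kappa(j-u)+o(1)\}+\Oc_\pr(\delta^\kappa),\qquad j=1,2,
\]
respectively, uniformly in $u$ and $x$. The function $a_\kappa$ is continuous and positive. For each $\alpha>0$ there is thus an $A\ge1$ such that, with probability at least $1-\alpha$ for large $n$,
\begin{equation}\label{Qapprox}
|Q(t^*+ux,x)-q_\kappa(1-u)|\le\Gamma/4\qquad\text{for all }|u|\le1,\ x\in[A\delta,2w_n].
\end{equation}
The two bounds on $Q$ in step (3) converge in probability to numbers at distance at least $\Gamma/2$ from each of $q_\kappa(0)$, $q_\kappa(1)$ and $q_\kappa(2)$. The following therefore holds on the event \eqref{Qapprox}, outside a set of vanishing probability.

Let $t^\circ\in T_n$ be a grid point within $1/n$ of $t^*$. For $x\ge A\delta$ the corresponding $u$ is $o(1)$, so $(t^\circ,x)$ is admissible. Thus $Z(t^\circ)<A\delta$.

Now let $t\in T_n$ satisfy $|t-t^*|\ge A\delta$, and take $x=\lceil n|t-t^*|\rceil/n\le2w_n$. Then $|u|\le1$ and $|u|=1-o(1)$, so $(t,x)$ is not admissible. Thus $Z(t)\ge A\delta$. We conclude that $|\hat t-t^*|<A\delta$.
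\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:low}]
We apply infinitely many nested time shifts to one function. Let $F(x)=\Delta+x^\kappa$ if $\kappa$ is an odd integer, and $F(x)=\Delta-|x|^\kappa$ otherwise. Fix $t_0\in(x_0,1)$ and a non-negative $\mu_0\in C^\beta$ that vanishes on $[0,x_0]$, is smaller than $\Delta$ before $t_0$, and equals $F(t-t_0)$ near $t_0$. If $\kappa$ is an odd integer, let $\mu_0$ have a unique maximal point, located after $t_0$, and be concave near it. Otherwise, let $t_0$ be its only maximal point.

For integers $n_1<n_2<\cdots$ put
\[
h_j=n_j^{-1/(2(\beta\vee\kappa)+1)},\qquad \eta_j=4\xi_{n_j}r_{n_j}(\kappa),
\qquad\text{so that}\quad \eta_j/h_j=4\xi_{n_j}h_j^{(\beta-\kappa)_+}\to0 .
\]
Choose the $n_j$ such that $h_{j+1}\le h_j/10$ and $\eta_{j+1}\le\eta_j/2$, and such that $h_1$ and $\sup_j\eta_j/h_j$ are sufficiently small. For $\omega\in\{0,1\}^\N$ define $t_j=t_0+\sum_{i<j}\omega_i\eta_i$, $t_\omega=\lim_jt_j$, and
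\[
\Phi_\omega(t)=t-t_0-\sum_{j\ge1}\omega_j\eta_j\psi\Big(\frac{t-t_j}{h_j}\Big),\qquad\mu_\omega(t)=\mu_0\big(t_0+\Phi_\omega(t)\big).
\]

\emph{The functions $\mu_\omega$ satisfy the assumptions.} We have $\Phi_\omega(t_\omega)=0$. The $j$th summand varies only in the zone $h_j/2\le|t-t_j|\le h_j$. In this zone $h_j/3\le|t-t_\omega|\le2h_j$, so the zones are disjoint. For $i\ge1$, the $i$th derivative of $\Phi_\omega(t)-t$ is $\Oc(\eta_jh_j^{-i})$ in zone $j$, and it vanishes at all $t\neq t_\omega$ outside the zones. Hence $\Phi_\omega$ is increasing and continuously differentiable, with $\Phi_\omega'\in[1/2,2]$ and $\Phi_\omega'(t_\omega)=1$. It follows that $g(\mu_\omega)=0$ and $t^*(\mu_\omega)=t_\omega$, and that \eqref{contact} holds with $c=1$.

By the chain rule, for $t\ne t_\omega$ near $t_0$ and $1\le i\le m+1$,
\begin{equation}\label{chain}
\mu_\omega^{(i)}=F^{(i)}(\Phi_\omega)(\Phi_\omega')^i+R_i .
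\end{equation}
Each term of $R_i$ contains a derivative of $\Phi_\omega$ of order at least two. So $R_i$ vanishes outside the zones, and $|R_i|\le C(\eta_j/h_j)h_j^{\kappa-i}\le Ch_j^{\beta-i}$ in zone $j$. Thus the derivatives of order $i\le m$ extend continuously to $t_\omega$. Moreover, $F^{(m+1)}=0$ if $\kappa\le m$, and $|F^{(m+1)}(x)|\le C|x|^{\kappa-m-1}$ otherwise. In both cases $|\mu_\omega^{(m+1)}(t)|\le C|t-t_\omega|^{\beta-m-1}$, and integration gives $\mu_\omega\in C^\beta$.

If $F(x)=\Delta-|x|^\kappa$, the first term in \eqref{chain} with $i=2$ is negative and dominates $R_2$. Hence $\mu_\omega$ is concave near its only maximal point $t_\omega$. If $\kappa$ is an odd integer, a neighbourhood of the maximal point has not been changed. So Assumption \ref{ass:conc} holds.

\emph{One of the functions is hard.} Let $\omega$ and $\omega'$ differ exactly in coordinate $j$. Then $|t_\omega-t_{\omega'}|=\eta_j$. The difference $\Phi_\omega-\Phi_{\omega'}$ is supported in $|t-t_j|\le h_j$ and bounded by $3\eta_j$. Therefore
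\[
\langle\mu_\omega-\mu_{\omega'},\mu_\omega-\mu_{\omega'}\rangle_{n_j}\le Cn_jh_j(\eta_jh_j^{\kappa-1})^2\le C\xi_{n_j}^2 .
\]
Put $p_j(\omega)=\pr_{\mu_\omega}(|\hat t_{n_j}-t_\omega|\ge\eta_j/2)$. By \eqref{chi} with $J=1$, we have $p_j(\omega)+p_j(\omega')\ge1-o(1)$ as $j\to\infty$, uniformly in $\omega$. Let $\omega$ be a sequence of fair coin tosses. Fatou's lemma gives $\E\limsup_jp_j(\omega)\ge\limsup_j\E p_j(\omega)\ge1/2$. Hence $\limsup_jp_j(\omega)\ge1/2$ for some $\omega$.
\end{proof}

\subsection{Proofs for Section \ref{sec4}}

\begin{proof}[Proof of Theorem \ref{thm:loglog}(1)]
Let $[t^*,t^{**}]$ be the connected component of $\{d=\Delta\}$ that contains $t^*$. The function $d$ is concave and positive on an interval $U$ that is a neighbourhood of this component in $[x_0,1]$. For large $n$ we have $\tilde t\in U$. Concavity and \eqref{loc} then give $\tilde d\ge\Delta-2\tau_n$ on $[\tilde t,t^*]$, so $\bar t\ge t^*$. On $[\tilde t,\bar t]$ we have $|d|\ge\Delta-4\tau_n$. If $t^{**}<1$, then $U$ contains a point after $t^{**}$ at which $d<\Delta$. In either case, $[\tilde t,\bar t]\subset U$ for large $n$.

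By Assumption \ref{ass:sip}, $S$ is uniformly within $o_\pr(n^{-2/3})$ of $\sigma n^{-1/2}B$ for a Brownian motion $B$. The law of the iterated logarithm for $B$ at $t^*$ shows that, with probability tending to one,
\[
|S(t^*\pm x)-S(t^*)|\le2\sigma\sqrt{x\ell_n/n}\qquad\text{whenever }x\ge n^{-1/3}\text{ and }t^*\pm x\in[0,1].
\]
Note that $2(2+\sqrt2)<7$. For $t=t^*$ and for $t=t^*-2x$, the noise in the left-hand side of \eqref{rising} is therefore at most $7\sigma\sqrt{\ell_n/(nx)}$ in absolute value. We may also assume that $7\sigma<8\hat\sigma<9\sigma$.

Since $d$ is non-increasing on $[t^*,\bar t]$, the point $t^*$ is not rising. Hence $\check t\le t^*$.

Put $\delta=\delta_n(\ell_n)$. Because $e(x)\le\|\mu'\|_\infty x$, we have $\delta\ge n^{-1/3}$ for large $n$. Let $A\ge1$ satisfy $A^3\ge256\sigma^2$, and let $t=t^*-2x\ge\tilde t$ with $x\ge A\delta$. The function $e$ is convex on $[0,2x]$ and $e(0)=0$. The signal in \eqref{rising} therefore satisfies
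\[
\frac1x\int_0^x\{e(y+x)-e(y)\}\,dy\ \ge\ e(x)\ \ge\ \frac x\delta\, e(\delta)\ \ge\ 16\sigma\sqrt{\ell_n/(nx)} .
\]
Every such $t$ is rising, and so $\check t\ge t^*-2A\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:loglog}(2)]
Fix $t_0\in(x_0,1)$ and $p=\lceil\beta\rceil+1\ge 3$. Call $\mu\in C^\beta$ \emph{simple} if it has the following properties. It vanishes on $[0,x_0]$ and is concave on $[t_0,1]$. It satisfies $t^*\in(t_0,1)$. And for some $c>0$, it equals $\Delta-c(t^*-t)_+^p$ on a neighbourhood of $[t^*,1]$.

Simple functions belong to $\mathcal C$. We may assume that $\hat t_n-t^*=\Oc_\pr(\delta_n(\lambda_n))$ for each of them, since otherwise there is nothing to prove.

\emph{One perturbation.} Fix a simple $\mu$, and write $t^*=t^*(\mu)$. Choose $y_1>\dots>y_J$ in $[n^{-1/(2p+2)},n^{-1/(2p+3)}]$ with $y_j/y_{j+1}=\log n$, where $J$ is of order $\log n/\ell_n$. Since $\delta_n(\lambda_n)=\Oc((\lambda_n/n)^{1/(2p+1)})=o(y_J)$, we have
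\begin{equation}\label{early}
\pr_\mu(\hat t_n<t^*+y_J/2)\to1 .
\end{equation}
Let $f(u)=(1-u)_+^p\,\psi(u/2)$. For a small constant $\theta>0$, define
\[
\mu_j(t)=\mu(t)-\alpha_jy_j^p\,f\Big(\frac{t-t^*}{y_j}\Big),\qquad\text{where }\alpha_j>0,\quad n\alpha_j^2y_j^{2p+1}=\theta\ell_n .
\]
Then $\max_j\alpha_j\to0$, and hence $\max_j\|\mu_j-\mu\|_\beta\to0$.

The perturbation $\mu_j-\mu$ is concave on $[t^*-y_j,1]$. On $[t^*-2y_j,t^*-y_j]$ its second derivative is $\Oc(\alpha_jy_j^{p-2})$, while $\mu''\le-cy_j^{p-2}$. Further to the left it vanishes. So for large $n$, each $\mu_j$ is simple, with $\mu_j\le\mu$ and $t^*(\mu_j)=t^*+y_j$. Its flank is $\alpha_jx^p$ for $x\le y_j$.

For $i\le j$ we have $0\le\langle\mu_i-\mu,\mu_j-\mu\rangle_n\le C\theta\ell_n(y_j/y_i)^{1/2}$. Choose $\theta$ with $C\theta\le1/2$. The right-hand side of \eqref{chi} is then at most
\[
J^{-1}(\log n)^{1/2}+\exp\{\ell_n(\log n)^{-1/2}\}-1\to0 .
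\]
By \eqref{early}, for all large $n$ there is a $j$ with $\pr_{\mu_j}(\hat t_n<t^*(\mu_j)-y_j/2)>1/2$. Given $k\in\N$, put $\mu'=\mu_j$ and $x=y_j/(2k)$, and let $e_{\mu'}$ be the flank of $\mu'$. Then $nxe_{\mu'}(x)^2=\theta\ell_n(2k)^{-2p-1}$. For large $n$ we therefore have
\begin{equation}\label{bad}
nx\,e_{\mu'}(x)^2>\lambda_n\qquad\text{and}\qquad\pr_{\mu'}\big(\hat t_n<t^*(\mu')-kx\big)>1/2 .
\end{equation}

\emph{Iteration.} Keep $n$ and $x$ fixed. The strict inequalities \eqref{bad} persist if $\mu'$ is changed slightly in the sup-norm and $t^*(\mu')$ is increased slightly. Start from a non-negative simple function, and apply the previous step for $k=1,2,\dots$, each time to the function just obtained. This gives simple functions $\mu^{[k]}$ and pairs $(n_k,x_k)$.

If $n_k$ grows fast enough, the changes in $\|\cdot\|_\beta$ and in $t^*$ are summable, with tails as small as we wish. We can thus arrange that $\mu^{[k]}$ decreases to a function $\mu^\infty\in C^\beta$ with $\mu^\infty>-\Delta$, and that $t^*(\mu^{[k]})$ increases to some $t_\infty<1$. The limit is concave on $[t_0,1]$ and equals $\Delta$ on $[t_\infty,1]$. It is smaller than $\Delta$ before $t_\infty$, because $\mu^\infty\le\mu^{[k]}$ for all $k$. Hence $\mu^\infty\in\mathcal C$ and $t^*(\mu^\infty)=t_\infty$.

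If the tails are small enough, \eqref{bad} holds for $\mu^\infty$ and every $(n_k,x_k)$. Then $\delta_{n_k}(\lambda_{n_k})\le x_k$, and
\[
\pr_{\mu^\infty}\big(|\hat t_{n_k}-t_\infty|>k\,\delta_{n_k}(\lambda_{n_k})\big)>1/2\qquad\text{for all }k .\qedhere
\]
\end{proof}

\subsection{Proofs for Section \ref{sec5}}

\begin{proof}[Proof of the upper bounds in Theorem \ref{thm:phase}]
Let $R<\infty$, and let $\gamma$ be so small that $c_2\gamma^\kappa<\Delta$. Then $e(x)=\mu(t^*)-\mu(t^*-x)$ for $x\le\gamma$. By \eqref{avg}, the noise in every local mean in \eqref{feasible} with $t=t^*$ is at most $4W(t^*,\delta)/\eta=\Oc_\pr(\delta^\kappa)$. So $(t^*,\mu(t^*))$ is $A$-feasible for an integer $A=\Oc_\pr(1)$, uniformly on $\Mc$. The selected pair is then $A$-feasible as well.

It remains to bound $D$ for two $A$-feasible pairs $(t,z)$ and $(t+D,z')$ with $\delta\le D\le w_n$. This is a deterministic problem. We apply \eqref{feasible} for both pairs to the window $[t-3\eta D,t]$, which is allowed because $\eta\le1/3$. Subtraction gives
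\begin{equation}\label{w1}
\{c_1-c_2(3\eta)^\kappa\}D^\kappa-2A\delta^\kappa\le z'-z\le c_2(1+3\eta)^\kappa D^\kappa+2A\delta^\kappa .
\end{equation}
Since $z'-z\le2Ab_n$, the first inequality yields $c_1D^\kappa\le4A(\delta^\kappa+b_n)$. The error is thus $\Oc_\pr(\delta+b_n^{1/\kappa})$. This is $\Oc_\pr(\delta)$ for (H) and (K), and $\Oc_\pr(n^{-\beta/(\kappa(2\beta+1))})$ for (I).

The window $[t-D-3\eta D,t-D]$ gives in the same way
\[
z'-z\ge\{c_12^\kappa-c_2(1+3\eta)^\kappa\}D^\kappa-2A\delta^\kappa .
\]
Together with the second inequality in \eqref{w1}, this implies
\[
c_1\{2^{\kappa-1}-R(1+3\eta)^\kappa\}D^\kappa\le2A\delta^\kappa .
\]
If $R<2^{\kappa-1}$, the term in braces is positive. The error is then $\Oc_\pr(\delta)$ for (I) too.

Finally let $R=\infty$ and $h=(n^{-1}\log n)^{1/(2\beta+1)}$. A union bound over at most $n^2$ Gaussian sums shows that $\sup_{|u-t|\le h}|S(u)-S(t)|\le C(h\log n/n)^{1/2}$ with probability tending to one. We use \eqref{kern} with $t'=t$, and the fact that $b_n=o(h^\beta)$. They show that, for some constant $C_0$, we have $\sup_{T_n}|\hat\mu_h-\hat g-d|\le C_0h^\beta$ with probability tending to one, uniformly on $\Mc$. On this event, the first $t\in T_n$ with $|\hat\mu_h(t)-\hat g|\ge\Delta-C_0h^\beta$ satisfies $t\le t^*$ and $c_1(t^*-t)^\kappa\le2C_0h^\beta$.
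\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{thm:phase}]
Let $t_0=(x_0+1)/2$. Each of the three constructions starts from a non-decreasing function $\nu\in C^\beta$ with
\[
\nu=0\ \text{ on }[0,x_0],\qquad\nu(t)=\Delta-c(t_0-t)_+^\kappa\ \text{ on }[t_0-2\gamma,1],
\]
for a fixed $c$ specified below. Such a function exists if $\gamma$ is small, and we require $L\ge\|\nu\|_\beta+1$. We write $\theta>0$ for a sufficiently small constant.

\emph{(a) The rate $\delta=n^{-1/(2\kappa+1)}$ for every $R>1$.} Take $c\in(c_1,c_2)$, and compare $\nu$ with
\[
\mu_1(t)=\nu\big(t-\theta\delta\,\psi((t-t_0)/\delta)\big).
\]
We have $t^*(\mu_1)=t_0+\theta\delta$. The time change has derivative $1+\Oc(\theta)$, so $\mu_1$ satisfies \eqref{class}. Moreover, $\mu_1-\nu=\delta^\kappa f((\cdot-t_0)/\delta)$ for a fixed compactly supported $f$ of smoothness $\beta$, with $\|f\|_\infty=\Oc(\theta)$. Hence $\|\mu_1-\nu\|_\beta\to0$ and $\langle\mu_1-\nu,\mu_1-\nu\rangle_n\le C\theta^2$. The bound follows from \eqref{chi}.

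\emph{(b) Benchmark {\rm(I)} and $R\ge2^{\kappa-1}$.} The class grows with $c_2$, so we may assume that $R=2^{\kappa-1}$. Take $c=c_2$. The construction joins two copies of the steepest admissible flank. It rests on the inequalities
\begin{equation}\label{key}
c_1y^\kappa\le c_2\{(y\wedge1)^\kappa+(y-1)_+^\kappa\}\le c_2y^\kappa,\qquad y\ge0 .
\end{equation}
They are trivial for $y\le1$. For $y\ge1$ they follow from $1+(y-1)^\kappa\le y^\kappa\le2^{\kappa-1}\{1+(y-1)^\kappa\}$.

The middle term in \eqref{key} has a corner at $y=1$, which we round in two different ways. Put
\[
h=n^{-1/(2\beta+1)},\qquad D=\theta h^{\beta/\kappa},\qquad\rho=h/D\to0 .
\]
Let $v$ be the convolution of $y\mapsto y\wedge1$ with a fixed smooth symmetric density, rescaled to have support $[-\rho,\rho]$. Then $v$ is non-decreasing and $v(y)\le y\wedge1$, with equality for $|y-1|\ge\rho$. Define
\[
G_0=v_+^\kappa,\qquad G_1(y)=G_0(y)+\{1-G_0(y)\}\,\psi\Big(\frac{y-1}{2\rho}\Big).
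\]
Then $G_1=1$ on $[1,\infty)$. The difference $G_1-G_0$ is $\Oc(\rho)$ and vanishes for $|y-1|\ge2\rho$. With $y=y(t)=(t_0+D-t)/D$, let
\begin{align*}
\mu_0(t)&=\nu(t)+c_2D^\kappa\{1-G_0(y)+\psi(t/h)\},\\
\mu_1(t)&=\nu(t)+c_2D^\kappa\{1-G_1(y)\}.
\end{align*}

The function $\mu_1$ equals $\nu$ on $[0,t_0]$. So $t^*(\mu_1)=t_0$, and \eqref{class} holds for $\mu_1$. For $\mu_0$ the benchmark is $\mu_0(0)=c_2D^\kappa$, and
\[
\Delta-d(t)=c_2D^\kappa\{G_0(y)+(y-1)_+^\kappa\},\qquad t_0-2\gamma\le t\le t_0+D .
\]
For $|y-1|\ge\rho$, this lies between $c_1(Dy)^\kappa$ and $c_2(Dy)^\kappa$ by \eqref{key}. For $|y-1|<\rho$, the upper bound holds because $G_0(y)\le(y\wedge1)^\kappa$. The lower bound holds there because $c_2(1-\rho)^\kappa\ge c_1(1+\rho)^\kappa$ for large $n$. Finally, $d$ is $o(1)$ on $[0,h]$ and non-decreasing on $[h,1]$. Hence $t^*(\mu_0)=t_0+D$, and \eqref{class} holds for $\mu_0$.

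Next consider the smoothness of $t\mapsto D^\kappa G_k(y(t))$, $k=0,1$. On $|t-t_0|\le2h$, its $i$th derivative is $\Oc(D^{\kappa-1}h^{1-i})$ for $1\le i\le m+1$. To the left of this interval the function is constant, and to the right it equals $(t_0+D-t)_+^\kappa$. Its norm is therefore
\[
\Oc(D^{\kappa-1}h^{1-\beta}+D^{\kappa-\beta})=\Oc(\rho+D^{\kappa-\beta})=o(1).
\]
Also $\|D^\kappa\psi(\cdot/h)\|_\beta\le C\theta^\kappa$. So $\mu_0,\mu_1\in\Mc$ for large $n$.

The difference $\mu_1-\mu_0$ is bounded by $c_2D^\kappa$ and supported in two intervals of length at most $4h$. Hence $\langle\mu_1-\mu_0,\mu_1-\mu_0\rangle_n\le CnhD^{2\kappa}=C\theta^{2\kappa}$. By \eqref{chi}, an error of order $D=\theta n^{-\beta/(\kappa(2\beta+1))}$ cannot be avoided.

\emph{(c) The case $R=\infty$.} Take $c=c_1$, $h=(n^{-1}\log n)^{1/(2\beta+1)}$ and $D=\theta h^{\beta/\kappa}$. Choose $J=\lfloor D/(2h)\rfloor$ points $t_j\in[t_0-2D,t_0-D]$ with spacing $2h$. Since $\kappa>\beta$, the number $J$ exceeds a positive power of $n$. With $f(u)=(1-|u|^\kappa)\psi(u)$, define
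\[
\mu_j(t)=\nu(t)+\{\Delta-\nu(t)\}\,f\big((t-t_j)/h\big).
\]
Then $t^*(\mu_j)=t_j\le t_0-D$ and $\|\mu_j-\nu\|_\beta\le CD^\kappa h^{-\beta}=C\theta^\kappa$. For $x\le h$, the flank of $\mu_j$ is at least $c_1D^\kappa(x/h)^\kappa\ge c_1x^\kappa$. For $x>h$, it equals $\Delta-\nu(t_j-x)\ge c_1(x\wedge\gamma)^\kappa$. So $\mu_j\in\Mc$.

The differences $\mu_j-\nu$ have disjoint supports, and $\langle\mu_j-\nu,\mu_j-\nu\rangle_n\le C\theta^{2\kappa}\log n$. The right-hand side of \eqref{chi} is thus at most $J^{-1}n^{C\theta^{2\kappa}}$, which tends to zero for small $\theta$. This gives the lower bound of order $D$ and completes the proof.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Antos, A., Gy\"orfi, L. and Kohler, M. (2000). Lower bounds on the rate of convergence of nonparametric regression estimates. \emph{J. Statist. Plann. Inference} 83, 91--100.

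Aue, A. and Horv\'ath, L. (2013). Structural breaks in time series. \emph{J. Time Series Anal.} 34, 1--16.

Bastian, P. and Dette, H. (2025). Multiscale detection of practically significant changes in a gradually varying time series. arXiv:2504.15872.

B\"ucher, A., Dette, H. and Heinrichs, F. (2021). Are deviations in a gradually varying mean relevant? A testing approach based on sup-norm estimators. \emph{Ann. Statist.} 49, 3583--3617. arXiv:2002.06143.

Cai, T. T., Chen, R. and Zhu, Y. (2024). Estimation and inference for minimizer and minimum of convex functions: optimality, adaptivity and uncertainty principles. \emph{Ann. Statist.} 52, 392--411.

Dette, H. and Wu, W. (2019). Detecting relevant changes in the mean of nonstationary processes: a mass excess approach. \emph{Ann. Statist.} 47, 3578--3608.

Gao, C., Han, F. and Zhang, C.-H. (2020). On estimation of isotonic piecewise constant signals. \emph{Ann. Statist.} 48, 629--654.

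Hu\v skov\'a, M., Neumeyer, N. and Selk, L. (2026). Analysis of gradual changes in nonparametric regression based on a new optimization method in the non-unique case. arXiv:2606.30864.

Mallik, A., Sen, B., Banerjee, M. and Michailidis, G. (2011). Threshold estimation based on a $p$-value framework in dose-response and regression settings. \emph{Biometrika} 98, 887--900.

M\"uller, H.-G. (1985). Kernel estimators of zeros and of location and size of extrema of regression functions. \emph{Scand. J. Statist.} 12, 221--232.

Pickands, J. (1975). Statistical inference using extreme order statistics. \emph{Ann. Statist.} 3, 119--131.

Spokoiny, V. G. (1996). Adaptive hypothesis testing using wavelets. \emph{Ann. Statist.} 24, 2477--2498.

Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer, New York.

Vogt, M. and Dette, H. (2015). Detecting gradual changes in locally stationary processes. \emph{Ann. Statist.} 43, 713--740.

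Wu, W. B. (2007). Strong invariance principles for dependent random variables. \emph{Ann. Probab.} 35, 2294--2320.
\par\endgroup

\end{document}
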